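# SHARP RATES OF SOME INFEASIBLE PATH-FOLLOWING METHODS FOR THE MONOTONE SEMI-DEFINITE LCP WITH APPROXIMATE BUT NO EXACT SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Tseng's two infeasible predictor-corrector methods for the monotone semi-definite LCP converge linearly when a solution exists. We show that they converge linearly on no other instance, provided the corrector line search of the first method does not leave and re-enter the neighborhood. (An example shows that this proviso is needed.) On every unsolvable instance that is not strongly infeasible, the residual after $t$ iterations is $\Theta(t^{-1/b})$ for a rational $b>0$. No polygonal path in the cone does better if it keeps the residual on its initial ray and the gap within a constant multiple of the residual. The iterates grow as $\Theta(t^\kappa)$ with $2\le\kappa\le4$, and every rational $\kappa$ in this range occurs. If the mapping is skew-symmetric, or all blocks have size at most 2, then $\kappa=2$. The implied constants depend on the instance, the starting point and the parameters.

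## 1 Introduction

Infeasible path-following methods for the semi-definite linear program (SDLP) and the monotone semi-definite linear complementarity problem (SDLCP) were developed in [5, 6, 11, 14, 16]. The linear convergence bounds in these works assume that a solution exists. For LP and monotone LCP little is lost by this, since the residual of an unsolvable problem is bounded away from zero. A semi-definite problem, however, can have arbitrarily accurate approximate solutions and no exact one. This can happen through an unattained optimal value, a positive duality gap, or weak infeasibility.

For such SDLPs, Tsuchiya, Lourenço, Muramatsu and Okuno [15] proved that the methods of [11, 16] still drive the residual and the gap to zero. Theirs is the closest earlier result, and it gives no rate. Sremac, Woerdeman and Wolkowicz [13] estimated the eigenvalues along an infeasible central path, assuming a nonempty bounded solution set. Basu and Mohammad-Nezhad [2] studied the feasible central path by semi-algebraic methods. Counting iterations by an integral along the path goes back to [12], the use of the barrier metric for this purpose to [9], and lower bounds for polygonal paths near the central path of an LP are given in [1].

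Here we ask whether solvability can be removed from the linear convergence theorems of Tseng [14, Thms. 5.1, 5.2], and we answer instance by instance. Suppose that the problem is unsolvable but not strongly infeasible. Two exponents of the infeasible central path govern the answer: $p$ for its size and $b$ for its speed in the barrier metric. Our main estimate (Thm. 3.1) is
$$2b\le p\le4b.$$
It yields $b>0$. Reaching accuracy $\epsilon$ then takes $\Omega(\epsilon^{-b})$ straight steps, whatever the search directions, as long as the residual stays on its initial ray and the gap stays $O(\text{residual})$ (Thm. 4.1). Tseng's methods attain this order with all of his directions, under a mild condition on one line search (Thm. 5.1). For example, they need $\Theta(\epsilon^{-1/4})$ iterations on the SDLP $\min\{w_1: w_1w_2\ge1,\ w\ge0\}$.

It follows that the iterates, and the bound that Tseng uses to detect unsolvability, grow as $t^{p/b}$. For SDLP this is always $t^2$, however degenerate the instance. For the SDLCP it can be $t^4$, already with a single $3\times3$ block, and the possible exponents are exactly the rationals in $[2,4]$ (Thm. 6.1).

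We now fix notation, following [14]. Let $\mathcal S$ be the space of symmetric $n\times n$ block-diagonal matrices with given block sizes. It has identity $e$, inner product $\langle x,y\rangle=\mathrm{tr}[xy]$, Frobenius norm $\|\cdot\|$, and positive semi-definite and definite cones $\mathcal S_+$ and $\mathcal S_{++}$. We are given $q\in\mathcal S$ and a linear $M:\mathcal S\to\mathcal S$ with $\langle x,Mx\rangle\ge0$ for all $x$. The solution set is
$$\Sigma:=\{(x,y)\in\mathcal S_+\times\mathcal S_+:\ Mx+q=y,\ \langle x,y\rangle=0\}.$$
An SDLP in inequality form gives a skew-symmetric $M$, i.e., $\langle x,Mx\rangle\equiv0$. The problem is *strongly infeasible* if $\inf\{\|Mx+q-y\|:x,y\in\mathcal S_+\}>0$. For $x\in\mathcal S_{++}$ and $\omega>0$, put
$$x\odot y:=x^{1/2}yx^{1/2},\qquad \phi_\omega(x,y):=\|x\odot y-\omega e\|/\omega .$$

Fix a starting pair $z^0=(x^0,y^0)\in\mathcal S_{++}\times\mathcal S_{++}$, and let $r:=Mx^0+q-y^0$. A pair $z=(x,y)$ has *level* $\mu$ if $Mx+q-y=\mu r$. For two pairs, define
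$$[z,\hat z]:=\langle x,\hat y\rangle+\langle\hat x,y\rangle .$$
This form is nonnegative on $\mathcal S_+\times\mathcal S_+$, and $[z,z]\ge0$ for $z$ in the graph of $M$. Pairs of equal level differ by an element of that graph, so
$$[z,\hat z]\le\langle x,y\rangle+\langle\hat x,\hat y\rangle\quad\text{if $z$ and $\hat z$ have the same level.}\tag{1.1}$$

We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ for $f\lesssim g\lesssim f$. [Here and below, constants may depend on $n,M,q,z^0$ and the parameters of the method, but not on the level or the iteration.]

## 2 Search Directions and Predictor-Corrector Methods

We recall the methods of [14]. They use parameters $0<\beta<\beta_0<\beta_1<\beta_2<1$ and linear mappings $A,B$ that depend on the current triple $(x,y,\omega)$. There are three choices.

1. **Primal scaling:** $Au:=\omega x^{-1}\odot u$, $Bv:=x\odot v$, and $\beta:=\beta_2^2$.

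2. **Primal-dual scaling:** with $w:=x\odot y$ or $w:=y\odot x$, and a dyadic rational $\tau\in[0,\frac12]$,
$$Au:=\tfrac12\left(w^\tau(x^{-1}\odot u)w^{1-\tau}+w^{1-\tau}(x^{-1}\odot u)w^\tau\right),\qquad Bv:=x\odot v,$$
and $\beta:=\beta_1\beta_2/(1-\beta_1)+\beta_2^2(1+\beta_1)/(1-\beta_1)^2$. This includes the Kojima-Shindoh-Hara/Monteiro and Nesterov-Todd directions.

3. **Dual scaling:** $Au:=y\odot u$, $Bv:=\omega y^{-1}\odot v$, and $\beta:=(\beta_1+\beta_2)^2$.

The predictor $(u_p,v_p)$ and the corrector $(u_c,v_c)$ solve, respectively,
$$Au+Bv=-x\odot y,\qquad Mu-v=-(Mx+q-y),\tag{2.1}$$
$$Au+Bv=\omega e-x\odot y,\qquad Mu-v=-\gamma(Mx+q-y).\tag{2.2}$$
We call $\gamma\in(0,1]$ *acceptable* if $\|x\odot y-\omega e+\gamma x\odot(Mx+q-y)\|\le\beta_2\omega$. For dual scaling, $y\odot x$ replaces $x\odot y$ in (2.2), and the test is $\|y\odot x-\omega e-\gamma\omega y^{-1}\odot(Mx+q-y)\|\le\beta_2\omega$.

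Let $\mathcal N(\alpha)$ be the set of triples with $x,y\in\mathcal S_{++}$, $\omega>0$ and $\phi_\omega(x,y)\le\alpha$. Both methods start from $(x^0,y^0,\omega^0)\in\mathcal N(\beta_0)$. Dividing $q,x^0,y^0$ by $\sqrt{\omega^0}$, we may assume $\omega^0=1$.

**Algorithm 2.1** ([14, Algorithm 3.1]) *At iteration $t$, start from $(x,y,\omega)=(x^t,y^t,\omega^t)$.*

*Predictor Step: Move along $(u_p,v_p,-\omega)$ for as long as the triple stays in $\mathcal N(\beta_1)$.*

*Corrector Step: At the new triple, take the largest acceptable $\gamma\le\eta:=(\beta_0-\beta)/(\beta_0+\sqrt n)$. The next iterate is $(x,y,\omega)+\hat\theta(u_c,v_c,-\gamma\omega)$, for any $\hat\theta\in[1,1/\gamma]$ that puts it in $\mathcal N(\beta_0)$.*

**Algorithm 2.2** ([14, Algorithm 3.2]) *At iteration $t$, let $(x,y)=(x^t,y^t)$. Take the largest $\gamma$ such that, with $\omega:=(1-\gamma)\omega^t$, the triple $(x,y,\omega)$ is in $\mathcal N(\beta_1)$ and $\gamma$ is acceptable there. Compute both directions at this triple. The next iterate is*
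$$\big(x+\theta u_p+(1-\theta)u_c,\ \ y+\theta v_p+(1-\theta)v_c,\ \ (1-\theta)\omega\big),$$
*for the largest $\theta\in[0,1]$ that puts it in $\mathcal N(\beta_0)$.*

We say that Algorithm 2.1 uses a *connected line search* if, at each iteration, every number in $[1,\hat\theta]$ would have been an allowed value of $\hat\theta$. The choice $\hat\theta=1$ is an example.

It is convenient to scale the directions. For choices 1 and 2, put
$$d:=x^{-1}\odot u,\qquad h:=x\odot v/\omega,\qquad \zeta:=x\odot y/\omega .$$
For choice 3, interchange $(x,u)$ and $(y,v)$ in these definitions. In all cases,
$$Au+Bv=\omega(Hd+h),\qquad\langle u,v\rangle=\omega\langle d,h\rangle,\tag{2.3}$$
for a self-adjoint $H$. For choices 1 and 3, $H$ is the identity. For choice 2, $H$ multiplies the $(i,j)$ entry, in an eigenbasis of $w$, by a mean of the $i$th and $j$th eigenvalues of $w/\omega$. Hence, on $\mathcal N(\beta_1)$,
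$$\text{the eigenvalues of the mapping }H\text{ and of the matrices }He,\ \zeta\text{ lie in }[1-\beta_1,1+\beta_1].\tag{2.4}$$

The following facts are taken from [14, Lem. 2.1, proof of Lem. 4.2, Thms. 5.1 and 5.2].

**Lemma 2.1** *The systems (2.1) and (2.2) have unique solutions. If $(x,y,\omega)\in\mathcal N(\beta_1)$ and $\gamma$ is acceptable, then the scaled corrector satisfies $\|d_c\|\le\sqrt\beta$, and $(x+u_c,y+v_c,\omega)\in\mathcal N(\beta)$. Both algorithms are well defined, $\hat\theta=1$ is always allowed, and $(x^t,y^t)$ has level $\mu^t:=\omega^t$.*

[A step that can be continued to $\omega=0$ ends at a solution, and the method stops. This cannot occur if $\Sigma=\emptyset$.]

## 3 Growth Properties of the Infeasible Central Path

Throughout this section, we assume that the problem is not strongly infeasible. The first lemma is standard (cf. [6]), and we sketch the usual continuation proof.

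**Lemma 3.1** *For each $\mu\in(0,1]$, there is a unique pair $z(\mu)=(x(\mu),y(\mu))$ of level $\mu$ with $x(\mu)\in\mathcal S_{++}$ and $y(\mu)=\mu x(\mu)^{-1}$. It is analytic and semi-algebraic in $\mu$.*

**Proof.** Let $c_0$ be half the least eigenvalue of $y^0$. Choose $\bar x,\bar y\in\mathcal S_+$ such that $\bar r:=M\bar x+q-\bar y$ has norm at most $c_0\mu$. The pair
$$\hat x:=\mu x^0+(1-\mu)\bar x,\qquad\hat y:=\mu y^0+(1-\mu)(\bar y+\bar r)\tag{3.1}$$
has level $\mu$, and $\hat x\succeq\mu x^0$, $\hat y\succeq\mu y^0/2$.

For $s\in[0,1]$, put $\hat y_s:=(1-s)\hat y+s\mu\hat x^{-1}$, and consider the equation $M(x-\hat x)+\hat y_s=\mu x^{-1}$ in $x\in\mathcal S_{++}$. It is solved by $\hat x$ at $s=1$, and it is the desired equation at $s=0$. By monotonicity, every solution satisfies
$$\langle x,\hat y_s\rangle+\mu\langle\hat x,x^{-1}\rangle\le n\mu+\langle\hat x,\hat y_s\rangle,$$
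and so lies in a fixed compact subset of $\mathcal S_{++}$. The Jacobian $u\mapsto Mu+\mu x^{-1}ux^{-1}$ is strictly monotone, hence invertible. Thus the set of $s$ with a solution is open and closed in $[0,1]$. The Jacobian also gives uniqueness and analyticity. Finally, the graph of $z(\cdot)$ is defined by polynomial equations and inequalities. ■

Near $0$, a semi-algebraic function $\psi$ of $\mu>0$ is a convergent Laurent series in some root of $\mu$ (Puiseux's theorem; see [3]). Hence, as $\mu\to0$, either $\psi$ vanishes or $|\psi|\asymp\mu^a$ for a rational $a$, and
$$|\psi^{(j)}(\mu)|\lesssim\mu^{-j}|\psi(\mu)|\qquad\text{for each fixed }j.\tag{3.2}$$

With primes denoting derivatives along the path, define
$$g:=\mu\,x^{-1}\odot x',\qquad\sigma(\mu):=(1+\|g\|^2)^{1/2},\qquad\chi(\mu):=1+\mathrm{tr}[x]+\mathrm{tr}[y].$$
We call $\sigma$ the *speed* and $\chi$ the *size* of the path. Both are continuous, semi-algebraic and at least 1. So there are rationals $b,p\ge0$ with
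$$\sigma(\mu)\asymp\mu^{-b},\qquad\chi(\mu)\asymp\mu^{-p}\qquad\text{on }(0,1].\tag{3.3}$$

The next lemma identifies $p$ without reference to the path. Its proof adapts the comparison argument of Mizuno [8].

**Lemma 3.2** *As $\delta\to0$,*
$$\Psi(\delta):=1+\inf\left\{\|x\|+\|y\|+\langle x,y\rangle/\delta\ :\ x,y\in\mathcal S_+,\ \|Mx+q-y\|\le\delta\right\}\asymp\delta^{-p}.$$
*In particular, $p$ does not depend on $z^0$, and $p=0$ if and only if $\Sigma\ne\emptyset$.*

**Proof.** Inserting $z(\mu)$ with $\mu=\delta/(1+\|r\|)$ gives $\Psi(\delta)\lesssim\delta^{-p}$.

Conversely, let $\mu=\delta/c_0$. Take any $(\bar x,\bar y)$ allowed in $\Psi(\delta)$, and form $\hat z$ by (3.1). By (1.1),
$$\mu(\chi(\mu)-1)\lesssim[z(\mu),\hat z]\le n\mu+\langle\hat x,\hat y\rangle\lesssim\mu(1+\|\bar x\|+\|\bar y\|)+\langle\bar x,\bar y\rangle .$$
Thus $\chi(\mu)\lesssim\Psi(\delta)$.

If $\Sigma\neq\emptyset$, then $\Psi$ is bounded. If $p=0$, then $z(\mu)$ has a cluster point as $\mu\to0$, and it lies in $\Sigma$. ■

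Let $|u|_M:=\langle u,Mu\rangle^{1/2}$, which is a seminorm, and let $f(\mu):=-\langle r,x(\mu)\rangle$. The following lemma is the key to relating $p$ and $b$. Part (b) uses the fact that the second derivative of the path lies in the graph of $M$.

**Lemma 3.3** *On $(0,1]$ the following hold.*

*(a) $x\odot y'=e-g$, and*
$$-\mu\langle x',y'\rangle=\|g\|^2-\mathrm{tr}[g]\ \ge\ \tfrac12(\|g\|^2-n),\qquad -f'=|x'|_M^2-\langle x',y'\rangle .\tag{3.4}$$

*(b) $|x''|_M^2\lesssim\mu^{-3}\sigma^4$.*

*(c) If $M$ is skew-symmetric, or all blocks have size at most 2, then $|x''|_M^2\lesssim\mu^{-3}\sigma^2$.*

**Proof.** (a) Differentiating $y=\mu x^{-1}$ gives $x\odot y'=e-g$, so $\mu\langle x',y'\rangle=\langle g,e-g\rangle$. Also, $\mathrm{tr}[g]\le(n+\|g\|^2)/2$. The last identity follows from $y'=Mx'-r$.

(b) Let $g_2:=\mu^2x^{-1}\odot x''$. A second differentiation gives $\mu\,x\odot y''=2(g^2-g)-g_2$ and $y''=Mx''$. Therefore
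$$\mu^3|x''|_M^2=\mu^3\langle x'',y''\rangle=\langle g_2,\,2(g^2-g)-g_2\rangle\le\|g^2-g\|^2\lesssim\sigma^4 .$$

(c) The skew-symmetric case is trivial. In the other case we bound the contribution of each block to $\langle x'',y''\rangle$. By continuity it suffices to treat small $\mu$.

Write a $2\times2$ block of $x$ as
$$\begin{pmatrix}1&0\\ \ell&1\end{pmatrix}\begin{pmatrix}\delta_1&0\\0&\delta_2\end{pmatrix}\begin{pmatrix}1&\ell\\0&1\end{pmatrix},$$
with $\delta_1,\delta_2,\ell$ semi-algebraic in $\mu$. This block contributes at least $2\mu^2(\ell')^2\delta_1/\delta_2$ to $\|g\|^2$. To $\langle x(\mu),y(\nu)\rangle$ it contributes
$$F(\mu,\nu)=\nu\left(\frac{\delta_1(\mu)}{\delta_1(\nu)}+\frac{\delta_2(\mu)}{\delta_2(\nu)}+(\ell(\mu)-\ell(\nu))^2\frac{\delta_1(\mu)}{\delta_2(\nu)}\right).$$
Its contribution to $\langle x'',y''\rangle$ is $\partial_\mu^2\partial_\nu^2F$ at $\nu=\mu$. When the last summand is expanded by Leibniz's rule, a term survives at $\nu=\mu$ only if both factors $\ell(\mu)-\ell(\nu)$ are differentiated. Applying (3.2) to $\delta_i$, $\mu/\delta_i$ and $\ell'$, we bound every term by a constant times
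$$\mu^{-3}\left(1+\mu^2(\ell')^2\delta_1/\delta_2\right)\le\mu^{-3}\sigma^2 .$$
A $1\times1$ block gives only a term of the first kind. ■

**Theorem 3.1** *If the problem is not strongly infeasible, then $2b\le p\le4b$. If, in addition, $M$ is skew-symmetric or all blocks have size at most 2, then $p=2b$. In particular, $b=0$ if and only if $\Sigma\ne\emptyset$.*

**Proof.** We have $|f|\lesssim\mu^{-p}$, so $|f'|\lesssim\mu^{-p-1}$ by (3.2). By (3.4), $\|g\|^2\le n-2\mu f'\lesssim\mu^{-p}$. Hence $2b\le p$.

For the other inequality, let $k=2$ in the cases of Lem. 3.3(c), and $k=4$ otherwise. Then $|x''|_M\lesssim\mu^{-(3+kb)/2}$. Integrating over $[\mu,1]$ gives $|x'|_M\lesssim\mu^{-(1+kb)/2}$. So (3.4) yields
$$-f'\lesssim\mu^{-1-kb}+\mu^{-1-2b}\lesssim\mu^{-1-kb}.$$
A second integration gives $f(\mu)\lesssim\mu^{-kb}(1+\log(1/\mu))$.

Finally, $y-y^0=M(x-x^0)+(1-\mu)r$, so monotonicity gives
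$$[z(\mu),z^0]=n\mu+\langle x^0,y^0\rangle-\langle x-x^0,y-y^0\rangle\le n+\langle x^0,y^0\rangle+(1-\mu)\big(f(\mu)+\langle r,x^0\rangle\big).$$
The left side is at least a positive multiple of $\chi(\mu)-1$. Thus $\mu^{-p}\lesssim\mu^{-kb}(1+\log(1/\mu))$, which forces $p\le kb$. The last assertion follows from Lem. 3.2. ■

## 4 A Lower Bound for Polygonal Paths

We still assume that the problem is not strongly infeasible. For $\Gamma>0$, let
$$Z_\Gamma:=\{(x,y,\mu)\in\mathcal S_+\times\mathcal S_+\times(0,1]:\ Mx+q-y=\mu r,\ \langle x,y\rangle\le\Gamma\mu\}.$$
No centrality is required of the points in $Z_\Gamma$. Even so, the speed of the central path limits the segments that $Z_\Gamma$ can contain.

**Lemma 4.1** *Suppose that $Z_\Gamma$ contains a segment joining a pair $\bar z$ of level $\mu$ to a pair $\hat z$ of level $\mu-\Delta$, where $0<\Delta\le\mu/2$. Then*
$$\frac\Delta\mu\ \min_{[\mu/2,\mu]}\sigma\ \le\ 6\sqrt{n+\Gamma}.$$

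**Proof.** For $s\in[0,1]$, let $m(s):=(1-s)\bar z+s\hat z$ and $c(s):=z(\mu-s\Delta)$. These have the same level, so (1.1) gives
$$(1-s)[c(s),\bar z]+s[c(s),\hat z]\le(n+\Gamma)\mu .$$
Both terms are nonnegative. Hence $k(s):=[c(s),\hat z-\bar z]$ satisfies $|k(s)|\le4(n+\Gamma)\mu$ at $s=\frac14$ and $s=\frac34$.

The curve $c-m$ lies in the graph of $M$, and so does its derivative $\dot c-(\hat z-\bar z)$. Using also $[\bar z,\hat z]\ge0$, we get
$$-[\dot c,\dot c]\le[\hat z-\bar z,\hat z-\bar z]-2\dot k\le4\Gamma\mu-2\dot k .$$
On the other hand, let $\lambda:=\mu-s\Delta\in[\mu/2,\mu]$. By (3.4),
$$-[\dot c,\dot c]\ge\Delta^2\left(\sigma(\lambda)^2-n-1\right)/\lambda\ge\Delta^2\sigma(\lambda)^2/\mu-n\mu .$$
Integrating both inequalities over $[\frac14,\frac34]$ gives
$$\frac{\Delta^2}{2\mu}\min\sigma^2-\frac{n\mu}2\le2\Gamma\mu+16(n+\Gamma)\mu ,$$
and the claim follows. ■

**Theorem 4.1** *Suppose that $\Sigma=\emptyset$ and the problem is not strongly infeasible. There is a constant $C$, depending only on $(M,q,z^0)$, such that every polygonal path in $Z_\Gamma$ from level 1 to level $\epsilon$ has at least*
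$$\frac{\epsilon^{-b}-1}{C\sqrt{n+\Gamma}}$$
*segments. Here $b>0$.*

**Proof.** By Thm. 3.1, $b>0$. Consider a segment from level $\mu$ to level $\nu<\mu$, and let $\tilde\mu:=\min\{\mu,2\nu\}$. Apply Lem. 4.1 to the part between levels $\tilde\mu$ and $\nu$. By (3.3),
$$(\tilde\mu-\nu)/\tilde\mu\le K\nu^b,$$
where $K$ is $\sqrt{n+\Gamma}$ times a constant depending only on $(M,q,z^0)$.

If $\mu\ge2\nu$, this says $\nu^{-b}\le2K$. Otherwise,
$$\nu^{-b}-\mu^{-b}\le b\,\nu^{-b-1}(\mu-\nu)\le2bK.$$
So the level raised to the power $-b$ increases by at most $2K\max\{1,b\}$ along each segment. ■

## 5 Global Convergence Rate Analysis

We now show that the methods of Section 2 meet the bound of Thm. 4.1. In both methods, directions are computed at triples $(x,y,\omega)\in\mathcal N(\beta_1)$ whose level $\mu$ satisfies
$$\mu(1-\beta_0)/(1+\beta_1)\le\omega\le\mu .\tag{5.1}$$
Indeed, $\omega=\mu$ in Algorithm 2.1. In Algorithm 2.2, the eigenvalues of $x\odot y$ are at least $(1-\beta_0)\mu$ and at most $(1+\beta_1)\omega$.

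**Lemma 5.1** *Suppose that the problem is not strongly infeasible. Let $(x,y,\omega)\in\mathcal N(\beta_1)$ have level $\mu\in(0,1]$ and satisfy (5.1). Let $(u,v)$ satisfy $Au+Bv=\omega a$ with $\|a\|\le2\sqrt n$. Then:*

*(a) $C^{-1}x(\mu)\preceq x\preceq Cx(\mu)$ and $C^{-1}y(\mu)\preceq y\preceq Cy(\mu)$ for a constant $C$;*

*(b) if $x+u,\ y+v\in\mathcal S_+$, then $\langle x+u,y\rangle+\langle x,y+v\rangle\lesssim\mu$;*

*(c) if $Mu-v=-\mu r$, then $\|d\|+\|h\|\lesssim\sigma(\mu)$.*

**Proof.** (a) By (1.1),
$$\mu\,\mathrm{tr}[x\,x(\mu)^{-1}]+\mu\,\mathrm{tr}[y\,y(\mu)^{-1}]\le\langle x,y\rangle+n\mu\le3n\mu ,$$
which gives the upper bounds. The lower bounds then follow from $x\succeq(1-\beta_1)\omega y^{-1}$ and $y\succeq(1-\beta_1)\omega x^{-1}$.

(b) The matrices $e+d$ and $\zeta+h$ are in $\mathcal S_+$. Taking the trace in $Hd+h=a$ gives
$$\langle He,e+d\rangle+\mathrm{tr}[\zeta+h]=\mathrm{tr}[He+\zeta+a]\lesssim1 .$$
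By (2.4), both $\mathrm{tr}[e+d]$ and $\mathrm{tr}[\zeta+h]$ are bounded. The quantity to be estimated equals $\omega(\langle e+d,\zeta\rangle+\mathrm{tr}[\zeta+h])$.

(c) The tangent $(\bar u,\bar v):=-\mu z'(\mu)$ also satisfies $M\bar u-\bar v=-\mu r$. Let $(\bar d,\bar h)$ be its scaled form at $(x,y,\omega)$. Recall that $0\prec w\preceq C\tilde w$ implies $\|w\odot s\|\le C\|\tilde w\odot s\|$ for all $s\in\mathcal S$. So part (a) and Lem. 3.3(a) give
$$\|\bar d\|+\|\bar h\|\lesssim\|g\|+\|e-g\|\lesssim\sigma(\mu).$$
Monotonicity and (2.3) give $\langle d-\bar d,h-\bar h\rangle\ge0$. Substituting $h=a-Hd$ and using (2.4), we obtain
$$(1-\beta_1)\|d-\bar d\|\le\|a-\bar h-H\bar d\|\lesssim\sigma(\mu).$$
This bounds $d$, and hence $h$. ■

**Lemma 5.2** *Suppose that the problem is not strongly infeasible. There are constants $c,\Gamma>0$ such that the following hold at each iteration of Algorithm 2.1 or 2.2 that does not end at a solution.*

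*(a) $\mu^{t+1}\le(1-c/\sigma(\mu^t))\,\mu^t$.*

*(b) Consecutive iterates are joined by at most three segments in $Z_\Gamma$, provided Algorithm 2.1 uses a connected line search.*

**Proof.** (a) Let $(d_0,h_0)$ be $(0,0)$ for Algorithm 2.1, and the scaled corrector for Algorithm 2.2. In either method, the trial point with predictor weight $\theta$ has scaled displacement
$$(d,h)=(1-\theta)(d_0,h_0)+\theta(d_p,h_p).$$
Provided $\|d\|<1$, its squared proximity $\phi^2_{(1-\theta)\omega}$ equals
$$\mathrm{tr}\left[\big((1-\theta)^{-1}(e+d)(\zeta+h)-e\big)^2\right].\tag{5.2}$$

At $\theta=0$ this is at most $\beta_0^2$ for Algorithm 2.1, where $\beta_1^2$ is allowed. For Algorithm 2.2 it is at most $\beta^2$ by Lem. 2.1, where $\beta_0^2$ is allowed. Moreover, $\|d_0\|\le\sqrt\beta<1$, and $h_0,\zeta$ are bounded.

For $\theta\le c/\sigma(\mu^t)$, Lem. 5.1(c) shows that $(d,h,\theta)$ is within $O(c)$ of $(d_0,h_0,0)$. So, for a small constant $c$, we have $\|d\|<1$ and (5.2) stays below the allowed value. Since that value is less than 1, both matrices of the trial point are positive definite. Hence the step taken is at least $c/\sigma(\mu^t)$, and the rest of the iteration does not raise the level.

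(b) In Algorithm 2.1, the predictor segment and the part $[1,\hat\theta]$ of the corrector segment lie in $\mathcal N(\beta_1)$, hence in $Z_{2n}$.

It remains to treat the part $[0,1]$ of that corrector segment, and the single step of Algorithm 2.2. Each joins a pair $\bar z$ of level $\mu$ to a pair $\hat z$ of level $\nu\le\mu$, with both ends in $Z_{2n}$. Lem. 5.1(b) applies and gives $[\bar z,\hat z]\le\Gamma\mu$ for some constant $\Gamma\ge2n$. The gap at $(1-s)\bar z+s\hat z$ is then at most
$$\Gamma\left((1-s)^2\mu+s(1-s)\mu+s^2\nu\right)\le\Gamma\big((1-s)\mu+s\nu\big).\qquad■$$

To detect unsolvability, Tseng [14, Sec. 5], following [4], uses the quantity
$$\rho^t:=\frac{\langle x^t,y^0\rangle+\langle x^0,y^t\rangle-\langle x^t,y^t\rangle/\mu^t-\langle x^0,y^0\rangle}{\|x^0\|+\|y^0\|}.$$
Every solution satisfies $\max\{\|x^*\|,\|y^*\|\}\ge\rho^t$.

**Theorem 5.1** *Apply Algorithm 2.1 with a connected line search, or Algorithm 2.2, to a monotone SDLCP, with any of the scalings of Section 2. Exactly one of the following holds.*

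*(a) $\Sigma\ne\emptyset$. The method stops at a solution, or $\mu^t\to0$ linearly.*

*(b) $\Sigma=\emptyset$ and the problem is not strongly infeasible. The exponents in (3.3) are positive and, as $t\to\infty$,*
$$\|Mx^t+q-y^t\|\asymp\langle x^t,y^t\rangle\asymp t^{-1/b},\qquad\|x^t\|+\|y^t\|\asymp\rho^t\asymp t^{p/b}.$$
*Here $2\le p/b\le4$, with $p/b=2$ if $M$ is skew-symmetric or all blocks have size at most 2.*

*(c) The problem is strongly infeasible, and $\mu^t$ is bounded away from zero.*

**Proof.** In case (a), which is Tseng's result, $b=0$ and Lem. 5.2(a) applies. Case (c) follows from $Mx^t+q-y^t=\mu^tr$.

In case (b), we have $b>0$ by Thm. 3.1. Also $r\neq0$, since otherwise $\Psi$ could be bounded as follows: (1.1) would give $[z(\mu),z^0]\le n+\langle x^0,y^0\rangle$, so that $p=0$.

By Lem. 5.2(a) and (3.3), $\mu^{t+1}\le(1-c(\mu^t)^b)\mu^t$ for some $c\in(0,1)$. Since $(1-s)^{-b}\ge1+bs$, this gives
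$$(\mu^{t+1})^{-b}\ge(\mu^t)^{-b}+bc .$$
On the other hand, Lem. 5.2(b) and Thm. 4.1 give $(\mu^t)^{-b}\lesssim1+t$. Hence $\mu^t\asymp t^{-1/b}$, and the residual and the gap are of the same order.

By Lem. 5.1(a), $\|x^t\|+\|y^t\|\asymp\chi(\mu^t)\asymp t^{p/b}$ for large $t$. The same holds for $\rho^t$, because $\langle x^t,y^t\rangle/\mu^t\le2n$. The claims about $p/b$ are Thm. 3.1. ■

Thus case (b) takes $\Theta(\epsilon^{-b})$ iterations to reach accuracy $\epsilon$. For comparison, the step estimate in [14, Eq. (5.7)] is of order $1/\|x^t\|$, and combined with (3.3) it would give $O(\epsilon^{-p})$ iterations. The true count lies between the fourth root and the square root of $\epsilon^{-p}$.

## 6 Examples and Attainable Exponents

We begin with the SDLP mentioned in the introduction.

**Example 6.1** Let $x=(w_1,w_2,\xi)$, with two scalar blocks and a $2\times2$ block $\xi$, and let
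$$Mx+q:=\left(1-\xi_{11},\ -\xi_{22},\ \begin{pmatrix}w_1&1\\1&w_2\end{pmatrix}\right).$$
Then $M$ is skew-symmetric. Taking $w=(\delta^{1/2},\delta^{-1/2})$, $\xi=0$ and $y=Mx+q$ shows that $\Psi(\delta)\lesssim\delta^{-1/2}$.

Conversely, suppose that $x,y\in\mathcal S_+$ have residual at most $\delta\le1$. Then $\xi_{11}\le2$ and $\xi_{22}\le\delta$, so
$$\langle x,y\rangle\ge w_1+2\xi_{12}-\delta\|x\|\ge w_1-3\sqrt\delta-\delta\|x\|.$$
If $w_1\ge4\sqrt\delta$, then $\|x\|+\langle x,y\rangle/\delta\ge\delta^{-1/2}$. Otherwise, $(w_1+\delta)(w_2+\delta)\ge1$ gives $w_2\ge1/(5\sqrt\delta)-\delta$. Hence $p=\frac12$ and $b=\frac14$, from every starting point.

The next example attains the upper bound in Thm. 3.1. By that theorem, its block size is the smallest possible.

**Example 6.2** Take a single $3\times3$ block, and let
$$Mx:=\begin{pmatrix}x_{33}&-x_{23}&x_{13}\\-x_{23}&x_{22}&x_{12}\\x_{13}&x_{12}&-x_{11}\end{pmatrix},\qquad q:=\begin{pmatrix}0&0&0\\0&0&-2\\0&-2&0\end{pmatrix}.$$
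Then $\langle x,Mx\rangle=2x_{13}^2+x_{22}^2\ge0$. With $\lambda:=1/\mu$, put
$$l:=\begin{pmatrix}1&0&0\\\lambda&1&0\\\lambda^2/2&\lambda&1\end{pmatrix},\qquad D:=\mathrm{diag}[\lambda^{-1},\lambda^{-1/2},1],\qquad x(\mu):=lDl^T,\qquad y(\mu):=\mu x(\mu)^{-1}.$$
Explicitly, with $k_1:=\lambda+\lambda^{-1/2}$, $k_2:=\lambda^2/2+\lambda^{1/2}$ and $k_3:=\lambda^3/4+\lambda^{3/2}+1$,
$$x(\mu)=\begin{pmatrix}\mu&1&\lambda/2\\1&k_1&k_2\\\lambda/2&k_2&k_3\end{pmatrix},\qquad y(\mu)=\begin{pmatrix}k_3&-k_2&\lambda/2\\-k_2&k_1&-1\\\lambda/2&-1&\mu\end{pmatrix}.$$
So $Mx(\mu)+q-y(\mu)=\mu\,\mathrm{diag}[0,0,-2]$. Therefore the problem is not strongly infeasible, and this curve is the central path for $z^0:=(x(1),y(1))$. Clearly $p=3$.

The matrix $g$ is orthogonally similar to
$$D^{-1/2}l^{-1}(\mu x')\,l^{-T}D^{-1/2}=\begin{pmatrix}1&-\lambda^{3/4}&0\\-\lambda^{3/4}&1/2&-\lambda^{3/4}\\0&-\lambda^{3/4}&0\end{pmatrix}.$$
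Thus $\|g\|^2=\frac54+4\mu^{-3/2}$ and $b=\frac34$. The residual decays as $t^{-4/3}$, and the iterates grow as $t^4$.

**Theorem 6.1** *The following exponents occur in case (b) of Thm. 5.1.*

*(a) Every rational $b>0$ occurs for a skew-symmetric $M$ with blocks of size at most 2, from every starting point. For each $k\ge1$, the value $b=(2^k-1)/2$ occurs in this way with $n=3k$.*

*(b) Every rational $\kappa\in[2,4]$ equals $p/b$ for some instance with blocks of size at most 3 and some starting point.*

**Proof.** (a) Let $W(w)=W_0+Lw$ be an affine function of a vector $w$, with values in a product of $2\times2$ symmetric blocks. Put
$$x:=(w,\xi),\qquad Mx+q:=(-L^*\xi,\ W(w)),$$
where the entries of $w$ are scalar blocks. Then $M$ is skew-symmetric. If $w\ge0$, then taking $\xi=0$ and $y=(0,\tilde W)$, for any $\tilde W\succeq0$, gives gap zero and residual $\|W(w)-\tilde W\|$. Conversely, a residual of at most $\delta$ implies $W(w)\succeq-\delta e$.

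Given integers $1\le j<N$, take the blocks
$$\begin{pmatrix}w_{i-1}&w_i\\w_i&w_{i+1}\end{pmatrix},\qquad 1\le i<N,$$
where $w_0:=0$ and $w_j:=1$ are constants. Choose $w_i=\delta^{(j-i)/j}$ for $i\ge1$, and let $\tilde W$ be obtained by replacing $w_0$ with $\delta$. This gives $\Psi(\delta)\lesssim\delta^{-(N-j)/j}$.

For the converse, let $w\ge0$ and $W(w)\succeq-\delta e$ with $\delta\le1$. The numbers $\hat w_i:=\max\{w_i,\delta\}$ satisfy $\hat w_i^2\le4\hat w_{i-1}\hat w_{i+1}$. So the sequence $\log\hat w_i+i^2\log2$ is convex. Since $\hat w_0=\delta$ and $\hat w_j=1$, it follows that
$$\hat w_N\ge2^{Nj-N^2}\delta^{-(N-j)/j}.$$
By Lem. 3.2, $p=(N-j)/j$, which is an arbitrary positive rational. By Thm. 3.1, $b=p/2$.

For the second claim we use repeated squaring, as in Khachiyan's example (see [10]). Take the blocks
$$\begin{pmatrix}0&w_i\\w_i&w_{i+1}\end{pmatrix},\qquad1\le i\le k,\qquad w_1:=1.$$
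The choice $w_{i+1}=w_i^2/\delta$ has residual at most $\sqrt k\,\delta$, and $w_{k+1}=\delta^{-(2^k-1)}$. Conversely, for $\delta\le\frac12$, the condition $W(w)\succeq-\delta e$ gives $w_{i+1}\ge w_i^2/\delta-\delta\ge w_i^2/(2\delta)\ge1$ by induction. Hence $p=2^k-1$.

(b) Form the direct sum of Example 6.2 and an instance from (a) with $b=3/\kappa$, the latter started at $(e,e)$. The central path is the direct sum of the two paths. So
$$p=\max\{3,6/\kappa\}=3,\qquad b=\max\{3/4,3/\kappa\}=3/\kappa.\qquad■$$

Our last example shows that the connected line search in Thm. 5.1 cannot be dispensed with. If $\hat\theta$ is the largest allowed value, as [14] permits, the corrector can leave the neighborhood and re-enter it far away.

**Example 6.3** Take one $2\times2$ block, with
$$Mx+q:=\begin{pmatrix}x_{22}&x_{12}-2\\x_{12}-2&-x_{11}\end{pmatrix}.$$
Here $\langle x,Mx\rangle=2x_{12}^2$. Consider the pairs
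$$x=\begin{pmatrix}\mu&1\\1&w\end{pmatrix},\qquad y=\begin{pmatrix}w&-1\\-1&\mu\end{pmatrix},\qquad\text{for which }\ xy=\pi e,\quad\pi:=\mu w-1 .$$
Start at $(\mu,w)=(1,2)$. Then $r=\mathrm{diag}[0,-2]$, the pair has level $\mu$, and $\phi_\mu=\sqrt2\,|\pi/\mu-1|$. The central path is $w=1+1/\mu$. So $p=1$ and $b=\frac12$, and a connected line search gives $\mu^t\asymp t^{-2}$.

Now run Algorithm 2.1 with primal-dual scaling and the largest $\hat\theta$. For $u=\mathrm{diag}[-\gamma\mu,\Delta]$ and $v=\mathrm{diag}[\Delta,-\gamma\mu]$, one has
$$Mu-v=-\gamma\mu r,\qquad Au+Bv=\mu(\Delta-\gamma w)e .$$
By uniqueness, both directions have this form, and the iterates stay in the family.

The predictor has $\gamma=1$ and $\Delta=1/\mu$. A step $\alpha$ along it changes $\pi/\mu$ to $\pi/\mu-\alpha^2/((1-\alpha)\mu)$. It therefore ends where $\pi/\mu=1-c_1$, with $c_1:=\beta_1/\sqrt2$. Let $(\mu,w)$ now denote that point.

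The eigenvalues of $x\odot r$ are $-2w$ and $0$. So, for small $\mu$, the corrector has
$$\gamma=c_2/w,\qquad\Delta=c_1+c_2,\qquad\text{where }c_2:=\tfrac12\left(\sqrt{\beta_2^2-c_1^2}-c_1\right)>0 .$$
The step $\hat\theta=s/\gamma$ leads to level $(1-s)\mu$. At that point, $\pi$ minus the level equals
$$\mu w\,(1-s)\left(1+s\,\frac{c_1+c_2}{c_2}\right)-1-(1-s)\mu .$$
Let $s_0:=c_1/(2(c_1+c_2))$. Since $\mu w>1$, this expression is positive at $s=s_0$ for small $\mu$. It equals $-1$ at $s=1$. So some $s\in(s_0,1)$ gives an exactly central point, and $s/\gamma\ge1$ for small $\mu$.

By Lem. 5.2(a), $\mu^t\to0$. Hence $\mu^{t+1}\le(1-s_0)\mu^t$ for all large $t$. The convergence is linear, although $\Sigma=\emptyset$.

Thm. 4.1 does not cover methods that let the ratio of gap to residual grow without bound. Long-step methods such as that of [16], and self-dual embeddings [7], may do so. We also leave open whether $b$ can depend on the starting point. By Lem. 3.2 and Thm. 3.1, this would require an $M$ that is not skew-symmetric and a block of size at least 3, and $b$ could change by at most a factor of 2.

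## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.*, **2** (2018), 140-178.

[2] S. Basu and A. Mohammad-Nezhad, On the central path of semidefinite optimization: degree and worst-case convergence rate, arXiv:2105.06630, 2021.

[3] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] M. Kojima, N. Megiddo, and S. Mizuno, A primal-dual infeasible-interior-point algorithm for linear programming, *Math. Prog.*, **61** (1993), 263-280.

[5] M. Kojima, M. Shida, and S. Shindoh, Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs, *Math. Prog.*, **80** (1998), 129-160.

[6] M. Kojima, S. Shindoh, and S. Hara, Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices, *SIAM J. Optim.*, **7** (1997), 86-125.

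[7] Z.-Q. Luo, J. F. Sturm, and S. Zhang, Conic convex programming and self-dual embedding, *Optim. Methods Softw.*, **14** (2000), 169-218.

[8] S. Mizuno, Polynomiality of infeasible-interior-point algorithms for linear programming, *Math. Prog.*, **67** (1994), 109-119.

[9] Y. E. Nesterov and M. J. Todd, On the Riemannian geometry defined by self-concordant barriers and interior-point methods, *Found. Comput. Math.*, **2** (2002), 333-361.

[10] G. Pataki and A. Touzov, How do exponential size solutions arise in semidefinite programming?, arXiv:2103.00041, 2021.

[11] F. A. Potra and R. Sheng, A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming, *SIAM J. Optim.*, **8** (1998), 1007-1028.

[12] G. Sonnevend, J. Stoer, and G. Zhao, On the complexity of following the central path of linear programs by linear extrapolation II, *Math. Prog.*, **52** (1991), 527-553.

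[13] S. Sremac, H. J. Woerdeman, and H. Wolkowicz, Error bounds and singularity degree in semidefinite programming, arXiv:1908.04357, 2019.

[14] P. Tseng, Search directions and convergence analysis of some infeasible path-following methods for the monotone semi-definite LCP, Report, Department of Mathematics, University of Washington, Seattle, June 1996.

[15] T. Tsuchiya, B. F. Lourenço, M. Muramatsu, and T. Okuno, A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms, arXiv:1912.09696, revised May 2021.

[16] Y. Zhang, On extending some primal-dual interior-point algorithms from linear programming to semidefinite programming, *SIAM J. Optim.*, **8** (1998), 365-386.
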